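# Mean estimators whose error is a sub-Gaussian vector: Hellinger trimming, symmetry, and bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known "sub-Gaussian" mean estimators reproduce a Gaussian tail bound in one norm chosen in advance. We construct estimators for heavy-tailed data whose error is a sub-Gaussian *random vector*, outside an event of exponentially small probability. One output then obeys the Gaussian bound, up to constants, in every direction, in every norm, and at all confidence levels above that probability.

In dimension $d$, this is possible for symmetric distributions once $n\gtrsim d$, and a version holds with no moments at all. Without symmetry, it is possible under bounded kurtosis once $n\gtrsim d^{3/2}$. Both sample sizes are optimal up to logarithmic factors. The estimator projects a randomly weighted sample, in Hellinger distance, onto the samples with bounded covariance. Its analysis rests on a general inequality: Hellinger–Lipschitz statistics of a randomly weighted sample have Gaussian tails, whatever the distribution of the data.

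**Keywords:** sub-Gaussian estimators, trimmed mean, heavy tails, concentration of measure.

# Chapter 1. Introduction

## 1.1 Historical background

**1.1.1 Optimal estimation.** Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. After the univariate results of [Catoni, 2012, Devroye et al., 2016], it was shown in [Lugosi and Mendelson, 2019a] that for each $t\ge1$ some estimator satisfies
$$\|\widehat\mu-\mu\|\le C\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\,t}{n}}\tag{1.1}$$
with probability $1-e^{-t}$. This can be achieved in polynomial time [Hopkins, 2020], or by trimming each projection of the data [Lugosi and Mendelson, 2021].

Our starting point is the thesis [Fernandez-Rico, 2022]. It studies the univariate trimmed mean under symmetry and under moment conditions. It also shows, for covariance estimation, that a single reweighting of the sample can serve all directions.

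**1.1.2 Norms and directions.** The mean of a Gaussian sample satisfies much more than (1.1):
$$\forall v\in\mathbb R^d,\ t>0:\quad \mathbb P\left[|\langle\widehat\mu-\mu,v\rangle|>C\sqrt{\frac{\langle v,\Sigma v\rangle\,t}{n}}\right]\le 2e^{-t}.\tag{1.2}$$
For $\Sigma=I$, (1.1) bounds one coordinate of the error by $\sqrt{d/n}$, while (1.2) gives $1/\sqrt n$. Property (1.2) is also what the usual analyses of thresholding and constrained least squares require of the noise.

Existing results for heavy tails stop short of (1.2). The estimators for general norms in [Lugosi and Mendelson, 2019b, Bartl and Mendelson, 2025] depend on the norm and on the confidence level. The direction-dependent bound of [Lugosi and Mendelson, 2024] holds for all directions on one event, and so contains a term of order $\sqrt{d/n}$ when $\Sigma=I$ and $t\ll d$. One can shrink long observations [Catoni and Giulini, 2017], but they still have length about $\sqrt d$, so Bernstein's inequality gives Gaussian tails only for $t\lesssim n/d$.

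**1.1.3 Symmetry and weights.** Symmetry is known to replace moment assumptions in bounds for a given norm [Zhu et al., 2020, Novikov et al., 2023]. Reweighting a sample until its covariance is bounded is a standard algorithmic device [Steinhardt et al., 2018, Hopkins et al., 2020, Oliveira et al., 2026]. These analyses control the length of the error. To our knowledge, none gives (1.2).

## 1.2 Contributions

We ask when (1.2) itself is attainable. Even in dimension one, very small probabilities must be excluded [Devroye et al., 2016], which motivates the following definition.

**Definition 1.1.** A random vector $W$ is *$(s,\beta)$-sub-Gaussian* if there is an event $\mathcal G$ with $\mathbb P[\mathcal G]\ge1-\beta$ such that
$$\forall v\in\mathbb S^{d-1},\ t>0:\quad\mathbb P\big[\mathcal G\cap\{|\langle W,v\rangle|>s\sqrt t\}\big]\le4e^{-t}.$$

Talagrand's comparison theorem [Vershynin, 2018, §8.6] applies to $W\mathbf 1_{\mathcal G}$. For every norm $\|\cdot\|_\star$ with dual unit ball $B$, it gives
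$$\|W\|_\star\le Cs\Big(\mathbb E\|G\|_\star+\sqrt t\,\sup_{v\in B}\|v\|\Big),\qquad G\sim\mathcal N(0,I),\tag{1.3}$$
with probability at least $1-2e^{-t}-\beta$. This is the bound obeyed by $sG$.

Our results are as follows.

- *A concentration inequality* for Hellinger–Lipschitz statistics of arbitrary independent data (Theorem 2.1).
- *A multivariate trimmed mean with Gaussian fluctuations* under every distribution (Theorem 3.10). It is computed by semidefinite programming.
- *Sub-Gaussian error vectors* under symmetry (Theorem 3.3) and under moment equivalence (Theorem 3.4). With bounded kurtosis we obtain (1.2), outside the exceptional event, without knowing $\Sigma$ (Corollary 3.5).
- *Lower bounds* that match up to logarithmic factors (Theorem 3.6).

## 1.3 Notation

The letters $c,C$ denote positive absolute constants, which may vary. We write $\|\cdot\|$ for Euclidean norms and $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$ for the effective rank. We fix $\eta=10^{-2}$ and $\eta_0=10^{-8}$; constants have not been optimized. Estimators may be randomized. Statements with exceptional probability $Ce^{-cn}$ are empty for small $n$, so we assume $n\ge C$ when proving them.

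# Chapter 2. Concentration results

## 2.1 Introduction

A *weighted sample* in a measurable space $\mathcal X$ is a point $z=(x_i,u_i)_{i\le n}$ of $(\mathcal X\times[0,1])^n$. Define
$$h(z,z')^2:=\sum_{i:\,x_i=x_i'}(u_i-u_i')^2+\sum_{i:\,x_i\ne x_i'}(u_i^2+u_i'^2).$$
This is the Hellinger distance between the measures $\sum_iu_i^2\delta_{(i,x_i)}$ and $\sum_iu_i'^2\delta_{(i,x_i')}$.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent, with arbitrary laws. Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of the $X_i$, and put $Z=(X_i,U_i)_{i\le n}$. Let $\mathcal G$ be a set of weighted samples with $\mathbb P[Z\in\mathcal G]\ge1/2$, and let $F:\mathcal G\to\mathbb R$ be measurable and $L$-Lipschitz for $h$. Then, with $\bar F=\mathbb E[F(Z)\mid Z\in\mathcal G]$,*
$$\forall t>0:\quad\mathbb P\big[Z\in\mathcal G,\ |F(Z)-\bar F|>L\sqrt{6t}\big]\le4e^{-t}.$$

The theorem is a relative of the convex distance inequality [Talagrand, 1995], with random weights doing the work of convexity. Such weights are familiar from the Bayesian bootstrap [Rubin, 1981]. We verify property $(\tau)$ of [Maurey, 1991], using monotone transport as in [Talagrand, 1996].

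## 2.2 Proof of the inequality

**Lemma 2.2.** *If $f,g$ are bounded and measurable, and $f(z)+g(z')\le h(z,z')^2/6$ for all $z,z'$, then $\mathbb Ee^{f(Z)}\,\mathbb Ee^{g(Z)}\le1$.*

*Proof.* First let $n=1$. Since $h^2\le u^2+u'^2$,
$$\sup_{x,u}\{f(x,u)-u^2/6\}+\sup_{x,u}\{g(x,u)-u^2/6\}\le0.$$
After adding a constant to $f$ and subtracting it from $g$, we may assume that both functions are at most $u^2/6$.

Fix $x$. Regard $f,g$ as functions of $u$, and extend them by zero to $u<0$. By our normalization,
$$\forall u,u'\in(-\infty,1]:\quad f(u)+g(u')\le(u-u')^2/6.\tag{2.1}$$
For $k\in\{f,g\}$ put
$$\psi_k(u)=1-\int_u^1e^k,\qquad \Delta_k=\int_0^1|e^k-1|.$$
The map $\psi_k$ is an increasing bijection of $(-\infty,1]$. It moves points by at most $\Delta_k$, and $\psi_k(0)\ge1-e^{1/6}$. Apply (2.1) with $u=\psi_f^{-1}(y)$ and $u'=\psi_g^{-1}(y)$, and integrate over $y\in[1-e^{1/6},1]$. A change of variables gives
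$$\int_0^1fe^f+\int_0^1ge^g\le\frac{e^{1/6}}{6}(\Delta_f+\Delta_g)^2\le\frac{e^{1/6}}3(\Delta_f^2+\Delta_g^2).$$

For $0<w\le e^{1/6}$, Taylor's formula gives $w\log w\ge w-1+(w-1)^2/(2e^{1/6})$. Therefore
$$\int_0^1ke^k\ge\int_0^1(e^k-1)+\frac{\Delta_k^2}{2e^{1/6}}.$$
As $e^{1/3}<3/2$, we obtain $\int_0^1e^f+\int_0^1e^g\le2$. Averaging over $x$ yields $\mathbb Ee^f+\mathbb Ee^g\le2$, so the product is at most one.

For general $n$, freeze the other coordinates of $z$ and $z'$, and apply the case $n=1$ to the first. Writing $\mathbb E_1$ for integration in that coordinate, we find that $\log\mathbb E_1e^f$ and $\log\mathbb E_1e^g$ satisfy the hypothesis in the remaining $n-1$ coordinates. Induction finishes the proof. □

*Proof of Theorem 2.1.* The function $F$ is bounded, since $h\le\sqrt{2n}$. For $\lambda\in\mathbb R$, set $f=\lambda F-\frac32\lambda^2L^2$ and $g=-\lambda F$ on $\mathcal G$. Off $\mathcal G$, let both equal a sufficiently negative constant. Lemma 2.2 applies because $|\lambda|Lh\le h^2/6+\frac32\lambda^2L^2$. Thus
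$$\mathbb E[e^{\lambda F};\mathcal G]\ \mathbb E[e^{-\lambda F};\mathcal G]\le e^{3\lambda^2L^2/2}.$$
By Jensen's inequality, the second factor is at least $\frac12e^{-\lambda\bar F}$. Chernoff's bound now gives the result. □

# Chapter 3. Mean estimation results

## 3.1 Introduction

The observations are now i.i.d. copies of $X\in\mathbb R^d$. We consider two settings.

**Assumption 3.1** (Symmetric data)**.** $X-\mu$ and $\mu-X$ have the same law.

**Assumption 3.2** (Moment equivalence)**.** $X$ has mean $\mu$ and covariance $\Sigma\neq0$, and for some $p>2$,
$$\forall v\in\mathbb R^d:\quad\mathbb E|\langle X-\mu,v\rangle|^p\le\kappa\langle v,\Sigma v\rangle^{p/2}.$$

In the absence of moments we measure scale by quantiles. Let $\nu_n(\theta)$ be the least $s\ge0$ such that
$$\sup_{v\in\mathbb S^{d-1}}\mathbb P[|\langle X-\theta,v\rangle|>s]\le\eta_0\quad\text{and}\quad\mathbb P[\|X-\theta\|>s\sqrt n]\le\eta_0.$$
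This is always finite. For the standard multivariate Cauchy law, $\nu_n(0)\le C$ when $n\ge d$. If the covariance exists, Chebyshev's inequality gives
$$\nu_n(\mu)^2\le C\|\Sigma\|_{\rm op}\big(1+r(\Sigma)/n\big).\tag{3.1}$$

**Theorem 3.3** (Symmetric data)**.** *There is an estimator $\widehat\mu$, whose only input is a sample of size $2n$, such that under Assumption 3.1 the error $\widehat\mu-\mu$ is $(C\nu_n(\mu)/\sqrt n,\ Ce^{-cn})$-sub-Gaussian.*

This also covers the shift between two independent samples from translates of an *arbitrary* law, since their differences are symmetric about the shift.

The next result concerns the estimator $T_K$ of Section 3.2, which uses $n$ observations and a radius $K$.

**Theorem 3.4** (Moment conditions)**.** *Make Assumption 3.2, let $n\ge r(\Sigma)$, and set*
$$\sigma^2:=\|\Sigma\|_{\rm op}\max\left\{1,\left(\frac{\kappa^2\,r(\Sigma)^{p-1}}{n^{p-2}}\right)^{1/p}\right\}.$$
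*There is an absolute constant $C_1$ such that, for $K\ge C_1\sigma$, the error $T_K-\mu$ is $(CK/\sqrt n,\ Ce^{-cn})$-sub-Gaussian.*

For $p=4$ we have $\sigma^2=\|\Sigma\|_{\rm op}$ as soon as $n\ge\kappa\,r(\Sigma)^{3/2}$.

**Corollary 3.5** (Unknown covariance)**.** *Make Assumption 3.2 with $p=4$ and $\Sigma$ invertible. Let $n\ge C\kappa^2d$, and suppose that either $X$ is symmetric or $n\ge\kappa d^{3/2}$. There is an estimator, depending only on $\kappa$ and $3n$ observations, such that $\Sigma^{-1/2}(\widehat\mu-\mu)$ is $(C/\sqrt n,\ Ce^{-cn/\kappa^2})$-sub-Gaussian.*

By (1.3), this estimator satisfies the error bound of the Gaussian sample mean in every norm, up to an absolute constant.

**Theorem 3.6** (Lower bounds)**.** *Fix $p>2$. Let $\mathcal P$ be the class of laws satisfying Assumption 3.2 with $\kappa=(Cp)^{p/2}$ and $I/2\preceq\Sigma\preceq CI$. There are $c_p,B_p,d_p>0$ such that the following hold for $d\ge d_p$ and any estimator based on $n$ observations.*

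1. *If its error is $(\Lambda/\sqrt n,d^{-B_p})$-sub-Gaussian for all laws in $\mathcal P$, and $d\le n\le d^{(p-1)/(p-2)}$, then*
$$\Lambda^2\ge c_p\left(\frac{(d/\log d)^{p-1}}{n^{p-2}}\right)^{1/p}.$$
2. *If the same guarantee holds for all symmetric laws in $\mathcal P$, and $\sqrt d\le n\le d$, then $\Lambda^2\ge c_p\,d/(n\log d)$.*

**3.1.1 Main proof ideas.** Many reweightings of a sample have bounded covariance. We choose the nearest one in Hellinger distance. The constraint set is not convex, but it has positive reach in the sense of [Federer, 1959], so the nearest point is a Lipschitz function of the data. Theorem 2.1 then gives Gaussian fluctuations around a deterministic center. Symmetry identifies that center as $\mu$. Under moment conditions we locate it by showing that very little mass is removed.

**3.1.2 Organization.** Section 3.2 is deterministic. Section 3.3 controls the fluctuations, and Sections 3.4 and 3.5 control the center. Section 3.6 treats unknown covariance, and Section 3.7 proves the lower bounds. Computation is discussed in the Appendix.

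## 3.2 Hellinger trimming

Let $\mathcal W$ be the space of finitely supported real functions on $\{1,\dots,n\}\times\mathbb R^d$, with the $\ell_2$ norm. An index $j=(i,x)$ has *location* $x_j=x$. For $b\in\mathcal W\setminus\{0\}$ and $\theta\in\mathbb R^d$, define
$$\bar x(b)=\frac{\sum_jb_j^2x_j}{\|b\|^2},\qquad N(b,\theta)=\Big\|\sum_jb_j^2(x_j-\theta)(x_j-\theta)^\top\Big\|_{\rm op}^{1/2},\qquad N(b)=N(b,\bar x(b)).$$
Both versions of $N$ are zero at $b=0$. Since $N(b,\theta)$ is the operator norm of the matrix with rows $b_j(x_j-\theta)$, it is a seminorm in $b$. The bias–variance decomposition gives
$$\max\{N(b),\|b\|\|\bar x(b)-\theta\|\}\le N(b,\theta)\le\sqrt{N(b)^2+\|b\|^2\|\bar x(b)-\theta\|^2}.\tag{3.2}$$

For $K\ge0$ set
$$\mathcal C_K=\{b:N(b)\le K\},\qquad \mathcal C_{K,\theta}=\{b:N(b,\theta)\le K\}\subset\mathcal C_K.$$
Let $D_K(a)$ and $D_{K,\theta}(a)$ be the distances from $a$ to these sets. Both sets are stable under decreasing the $|b_j|$. For $a\ge0$ we may therefore minimize over the compact box $0\le b\le a$. It follows that nearest points exist and lie in this box, and that $D_K(a)$ is nonincreasing and right-continuous in $K$.

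**Definition 3.7.** Call $a\ge0$ *$K$-regular* if $|\|a\|-1|\le\eta$ and $D_K(a)\le\eta$. For such $a$, let $T_K(a)=\bar x(b)$, where $b$ is the point of $\mathcal C_K$ nearest to $a$. For other $a$, let $T_K(a)=0$.

The estimator is $T_K=T_K(\mathbf a)$, where $\mathbf a$ takes the value $\sqrt{3/n}\,U_i$ at $(i,X_i)$ and vanishes elsewhere.

**Lemma 3.8.** *Let $a,a'$ be $K$-regular.*

1. *The nearest point $b$ to $a$ in $\mathcal C_K$ is unique. For $b'\in\mathcal C_K$ with $\|b-b'\|\le1/2$,*
$$\langle a-b,b'-b\rangle\le\|b-b'\|^2/20.\tag{3.3}$$
2. *If $\|a-a'\|\le1/4$, then $\|T_K(a)-T_K(a')\|\le4K\|a-a'\|$.*
3. *If $\|a-b^\circ\|\le\eta$, then $\|T_K(a)-\theta\|\le K/40+1.05\,N(b^\circ,\theta)$ for every $\theta$.*

*Proof.* For any nonzero $b,b'$, write $\bar x=\bar x(b)$ and $\bar x'=\bar x(b')$. Since $\sum_jb_j^2(x_j-\bar x)=0$, and likewise for $b'$,
$$\langle b,b'\rangle(\bar x'-\bar x)=\sum_j(b_j'-b_j)\big[b_j(x_j-\bar x)+b_j'(x_j-\bar x')\big].$$
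Consequently,
$$|\langle b,b'\rangle|\,\|\bar x-\bar x'\|\le(N(b)+N(b'))\|b-b'\|.\tag{3.4}$$

Let $b$ be any nearest point, and let $b'$ be as in item 1. Then $\|b\|\ge0.98$ and $\langle b,b'\rangle\ge0.48\|b\|$. For $t\in[0,1]$ put $b_t=(1-t)b+tb'$ and $\theta_t=(1-t)\bar x+t\bar x'$. We have
$$b_{t,j}(x_j-\theta_t)=(1-t)b_j(x_j-\bar x)+tb_j'(x_j-\bar x')+t(1-t)(b_j-b_j')(\bar x-\bar x').$$
By (3.2) and (3.4),
$$N(b_t)\le K(1+t\omega),\qquad\omega:=2\|b-b'\|^2/\langle b,b'\rangle.$$
So the curve $b_t/(1+t\omega)$ stays in $\mathcal C_K$. Differentiating its squared distance to $a$ at $t=0$ gives
$$\langle a-b,b'-b\rangle\le\omega\langle a-b,b\rangle\le\frac{2\eta}{0.48}\|b-b'\|^2,$$
which proves (3.3).

Now let $b,b'$ be nearest points to $a,a'$, where $\|a-a'\|\le1/4$. Then $\|b-b'\|\le0.27$ and $\langle b,b'\rangle\ge0.69$. Applying (3.3) at both points,
$$\|b-b'\|^2\le\langle a-a',b-b'\rangle+\|b-b'\|^2/10.$$
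Hence $\|b-b'\|\le\frac{10}9\|a-a'\|$. Taking $a=a'$ gives uniqueness, and (3.4) gives item 2.

For item 3, note that $\|b-b^\circ\|\le0.02$, $\langle b,b^\circ\rangle\ge0.94$ and $\|b^\circ\|\ge0.98$. Bound $\|\bar x(b)-\bar x(b^\circ)\|$ by (3.4), and $\|\bar x(b^\circ)-\theta\|$ by (3.2). □

## 3.3 General finite-sample bounds

Two realizations of $\mathbf a$ are at distance $\sqrt{3/n}\,h$. Distances to sets are 1-Lipschitz, so Theorem 2.1 gives
$$\mathbb P\big[|D(\mathbf a)-\mathbb ED(\mathbf a)|>u\big]\le4e^{-nu^2/18},\qquad D\in\{D_K,D_{K,\theta}\}.\tag{3.5}$$

To bound the expectations we use the counting, Rademacher rounding and minimax argument of [Fernandez-Rico, 2022, §3.6]. A related construction appears in [Steinhardt et al., 2018].

**Lemma 3.9.** *Let $C_0=4/\eta_0$. If $K\ge C_0\nu_n(\theta)$, then $\mathbb ED_K(\mathbf a)\le\mathbb ED_{K,\theta}(\mathbf a)\le\eta/4$.*

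*Proof.* Put $s=\nu_n(\theta)$. If $s=0$, it suffices to delete the points different from $\theta$. Otherwise let $B=s/\eta_0$, $\chi_i=\mathbf 1\{\|X_i-\theta\|\le s\sqrt n\}$, $Y_i=\chi_i(X_i-\theta)$, and
$$V=\sup_{v\in\mathbb S^{d-1}}\frac1n\sum_i\min\{1,|\langle Y_i,v\rangle|/B\}.$$
Each summand has mean at most $2\eta_0$. Symmetrization and contraction, with random signs $\epsilon_i$, give
$$\mathbb EV\le2\eta_0+\frac2{nB}\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|\le4\eta_0.$$

Let $M\succeq0$ have trace one and spectral decomposition $\sum_km_ke_ke_k^\top$. Then $g=\sum_k\epsilon_k\sqrt{m_k}\,e_k$ is a unit vector, and the Paley–Zygmund inequality gives
$$\forall y:\quad\mathbb P\big[\langle y,g\rangle^2\ge\langle y,My\rangle/4\big]\ge3/16.$$
Taking $v=g$ in $V$ and averaging, we see that at most $6nV$ indices satisfy $\langle Y_i,MY_i\rangle>4B^2$.

Thus for every $M$, some $\lambda\in[0,1]^n$ with $\sum_i(1-\lambda_i)\le6nV$ satisfies $\sum_i\lambda_i\langle Y_i,MY_i\rangle\le4nB^2$. By the minimax theorem, one such $\lambda$ works for all $M$. The weights $b_i=\chi_i\sqrt{\lambda_i}\,\mathbf a_i$ then satisfy $N(b,\theta)^2\le12B^2\le K^2$, and
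$$\mathbb E\|\mathbf a-b\|^2\le3(6\,\mathbb EV+\eta_0)\le75\eta_0\le(\eta/4)^2.\qquad\square$$

The next theorem makes no assumption on the law of $X$. It plays the role that Theorem 2.10 of [Fernandez-Rico, 2022] plays for the univariate trimmed mean.

**Theorem 3.10.** *Let $\sigma\ge\max\{K,C_0\nu_n(\theta)\}$. Suppose that $\mathbb ED_K(\mathbf a)\le3\eta/4$, as is the case for $K=\sigma$. The event*
$$\mathcal G=\big\{|\|\mathbf a\|-1|\le\eta,\ D_K(\mathbf a)\le7\eta/8,\ D_{\sigma,\theta}(\mathbf a)\le\eta\big\}$$
*has probability at least $1-Ce^{-cn}$. For every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ and every $t>0$,*
$$\mathbb P\left[\mathcal G\cap\Big\{\big|f(T_K)-\mathbb E[f(T_K)\mid\mathcal G]\big|>39\,\sigma\sqrt{t/n}\Big\}\right]\le4e^{-t}.$$
*Moreover, on $\mathcal G$, replacing any fraction $\varepsilon\le c$ of the observations moves $T_K$ by at most $10K\sqrt\varepsilon$.*

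*Proof.* The probability estimate follows from (3.5), Lemma 3.9, and Hoeffding's inequality for $\|\mathbf a\|^2$.

On $\mathcal G$, item 3 of Lemma 3.8 gives $\|T_K-\theta\|\le1.1\sigma$. Use this for pairs with $\|a-a'\|>1/4$, and item 2 for the others. In both cases,
$$\|T_K(a)-T_K(a')\|\le9\sigma\|a-a'\|\qquad(a,a'\in\mathcal G).$$
Theorem 2.1 now applies with $L=9\sigma\sqrt{3/n}$.

Finally, contamination preserves $\|\mathbf a\|$ and moves $\mathbf a$ by at most $\sqrt{6\varepsilon}\le\eta/8$. The contaminated sample is therefore $K$-regular, and item 2 applies. □

## 3.4 Symmetric data

Under Assumption 3.1, take $\theta=\mu$ in Theorem 3.10. Reflecting all observations through $\mu$ preserves their law and the event $\mathcal G$, and sends $T_K$ to $2\mu-T_K$. Hence
$$\mathbb E[T_K\mid\mathcal G]=\mu.\tag{3.6}$$
It remains to choose $K$ from the data.

*Proof of Theorem 3.3.* Form independent weighted samples $\mathbf a'$ and $\mathbf a$ from the two halves of the data. Set
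$$\widehat K=\min\{K\ge0:D_K(\mathbf a')\le\eta/2\},\qquad\widehat\mu=T_{\widehat K}(\mathbf a).$$
We use only that $\widehat K$ is a function of $\mathbf a'$ satisfying
$$D_{\widehat K}(\mathbf a')\le\eta/2,\qquad \widehat K\le2K\ \text{ whenever }D_K(\mathbf a')\le\eta/3.\tag{3.7}$$

Let $K_+=C_0\nu_n(\mu)$ and $K_-=\min\{K\ge0:\mathbb ED_K(\mathbf a)\le3\eta/4\}$. Lemma 3.9 and (3.5) give $\mathbb P[\widehat K>2K_+]\le4e^{-cn}$. For each $K<K_-$, (3.5) also gives
$$\mathbb P[\widehat K\le K]\le\mathbb P[D_K(\mathbf a')\le\eta/2]\le4e^{-cn}.$$
Letting $K\uparrow K_-$, we find that $K_-\le\widehat K\le2K_+$ with probability at least $1-8e^{-cn}$.

Condition on such an $\mathbf a'$. Apply Theorem 3.10 with $K=\widehat K$, $\sigma=2K_+$ and linear $f$, and use (3.6). □

## 3.5 Estimation under moment conditions

Write $Y_i=X_i-\mu$, and let $\sigma$ be as in Theorem 3.4. We first show that very few deletions make the covariance bounded. The proof uses the barrier method of [Batson et al., 2012, Srivastava and Vershynin, 2013], discarding the points that approach the barrier.

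**Lemma 3.11.** *Under the hypotheses of Theorem 3.4, put*
$$A=2400/\eta^2,\qquad\phi=\frac{\operatorname{tr}\Sigma}{An\sigma^2},\qquad q=\min\{40\phi,\ \kappa(40\phi)^{p/2}\}.$$
*With probability at least $0.9$, there is a set $J$ of at most $20qn$ indices such that $\sum_{i\notin J}Y_iY_i^\top\preceq(A+2)n\sigma^2I$.*

*Proof.* Examine the points in order. Let $S_k$ be the sum of $Y_iY_i^\top$ over the accepted indices $i\le k$, and put
$$u_k=(An+2k)\sigma^2,\qquad H_k=(u_kI-S_{k-1})^{-1},\qquad G_k=(u_kI-S_k)^{-1}.$$
Accept $k$ if $\langle Y_k,H_kY_k\rangle\le1/2$. By induction, $S_k\prec u_kI$. The Sherman–Morrison formula gives $G_k\preceq H_k+2H_kY_kY_k^\top H_k$. Hence
$$\mathbb E[G_k\mid Y_1,\dots,Y_{k-1}]\preceq H_k+2\sigma^2H_k^2\preceq(H_k^{-1}-2\sigma^2I)^{-1}=G_{k-1}.$$
So $\operatorname{tr}(\Sigma G_k)$ is a nonnegative supermartingale started at $\phi$. With probability at least $0.95$, it never exceeds $20\phi$.

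For fixed $H\succeq0$, we have $\mathbb E\langle Y_1,HY_1\rangle=\operatorname{tr}(\Sigma H)$. Minkowski's inequality in an eigenbasis of $H$ gives
$$\mathbb E\langle Y_1,HY_1\rangle^{p/2}\le\kappa\,(\operatorname{tr}(\Sigma H))^{p/2}.$$
Since $H_k\preceq G_{k-1}$, a step with $\operatorname{tr}(\Sigma G_{k-1})\le20\phi$ is a rejection with conditional probability at most $q$. By Markov's inequality, there are at most $20qn$ such rejections with probability at least $0.95$. □

*Proof of Theorem 3.4.* Choose $C_1\ge10\sqrt{3(A+2)}$ large enough that (3.1) gives $K\ge C_0\nu_n(\mu)$. Apply Theorem 3.10 with $\theta=\mu$ and with its parameter $\sigma$ equal to $K$. Writing $\mu_K=\mathbb E[T_K\mid\mathcal G]$, it suffices to prove the following.
$$\textbf{Goal:}\quad\|\mu_K-\mu\|\le CK/\sqrt n.$$

Work on the intersection of $\mathcal G$ with the event of Lemma 3.11. Let $b$ be the nearest point to $a=\mathbf a$ in $\mathcal C_K$, and let $b_i^\circ=a_i\mathbf 1\{i\notin J\}$. Since $\phi\le1/A$,
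$$\|a-b^\circ\|^2\le60q\le\eta^2,\qquad N(b^\circ,\mu)\le K/10.$$
Item 3 of Lemma 3.8 now gives
$$N(b^\circ,T_K)\le N(b^\circ,\mu)+\|b^\circ\|\,\|T_K-\mu\|\le K/2.$$

The convex set $\mathcal C_{K,T_K}$ therefore contains $2b^\circ$. Its nearest point to $a$ is $b$, so $\langle a-b,2b^\circ-b\rangle\le0$. This gives
$$\sum_{i\notin J}(a_i-b_i)(2a_i-b_i)\le\sum_{i\in J}(a_i-b_i)b_i\le\tfrac14\|a-b^\circ\|^2.$$
Because $0\le b_i\le a_i$, we have $a_i^2-b_i^2\le2(a_i-b_i)(2a_i-b_i)$. The total mass removed is thus
$$\sum_i(a_i^2-b_i^2)\le\tfrac32\|a-b^\circ\|^2\le90q.$$

Fix a unit vector $v$. By Hölder's inequality and $a_i^2\le3/n$,
$$\|b\|^2|\langle T_K-\mu,v\rangle|\le\Big|\sum_ia_i^2\langle Y_i,v\rangle\Big|+(90q)^{1-1/p}\Big(\frac3n\sum_i|\langle Y_i,v\rangle|^p\Big)^{1/p}.$$
The first sum is centered, with variance at most $2\sigma^2/n$. By Markov's inequality, with probability at least $0.9$ the right side is at most
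$$\frac{C\sigma}{\sqrt n}+C\kappa\|\Sigma\|_{\rm op}^{1/2}\left(\frac{\operatorname{tr}\Sigma}{n\sigma^2}\right)^{(p-1)/2}\le\frac{2C\sigma}{\sqrt n}.$$
The last step uses the definition of $\sigma$.

So $|\langle T_K-\mu,v\rangle|\le C\sigma/\sqrt n$ on a subset of $\mathcal G$ of probability at least $0.7$. By Theorem 3.10 with $t=3$, this subset contains a point where $|\langle T_K-\mu_K,v\rangle|\le CK/\sqrt n$. The vector $\mu_K-\mu$ is deterministic and $v$ is arbitrary, so the goal follows. □

## 3.6 The final estimator

*Proof of Corollary 3.5.* Use $2n$ observations to form $n$ independent copies of $Y=(X-X')/\sqrt2$, with law $P$ and empirical law $P_n$. The vector $Y$ has covariance $\Sigma$ and kurtosis at most $2\kappa$. Put $\gamma=1/(16\kappa)$.

The sets $\{y:\langle y,v\rangle^2>t\}$ form a class of VC dimension at most $Cd$. Hence, with probability at least $1-Ce^{-cn/\kappa^2}$, the measures $P_n$ and $P$ differ by at most $\gamma$ on all these sets. Define
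$$V(v)=\int_0^\infty\big(P_n[\langle y,v\rangle^2>t]-\gamma\big)_+\,dt.$$
On that event $V(v)\le\langle v,\Sigma v\rangle$. The difference between the two is at most the contribution of the top $2\gamma$ fraction of values to $\mathbb E\langle Y,v\rangle^2$. By Cauchy–Schwarz, this is at most $\sqrt{4\gamma\kappa}\,\langle v,\Sigma v\rangle=\langle v,\Sigma v\rangle/2$.

Choose a symmetric matrix $S$ with $V(v)\le\langle v,Sv\rangle\le2V(v)$ for all $v$. The matrix $\Sigma$ is feasible, and every feasible choice satisfies $\Sigma/2\preceq S\preceq2\Sigma$.

Apply $T_K$, with $K$ a large absolute constant, to the remaining observations multiplied by $S^{-1/2}$. Given $S$, their covariance lies between $I/2$ and $2I$. The error is $(C/\sqrt n,Ce^{-cn})$-sub-Gaussian, by Theorem 3.10 and (3.6) in the symmetric case, and by Theorem 3.4 when $n\ge\kappa d^{3/2}$. Output $S^{1/2}T_K$. □

## 3.7 Lower bounds

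An estimator that follows the mean must correlate with individual observations. But any one observation might be a rare accident, and an estimator with Gaussian tails cannot follow it far. The first step is the fingerprinting argument from privacy [Dwork et al., 2015]; see [Kamath et al., 2023] for a related conflict between bias and stability.

*Proof of Theorem 3.6.* Take $q=\sqrt{d/\log d}\,/n$ for item 1, and $q=1$ for item 2. Put $\tau=q^{-1/p}$ and $\gamma=\min\{1/(2n),(4\tau\sqrt d)^{-p}\}$. Define
$$P_m=(1-q)\mathcal N(0,I)+q\mathcal N(m,\tau^2I),\qquad P_{m,x}=(1-\gamma)P_m+\tfrac\gamma2(\delta_x+\delta_{2qm-x}).$$
Both laws have mean $qm$, and both are symmetric if $q=1$. Suppose that
$$\|m\|\le2\tau,\qquad\|x-m\|\le2\tau\sqrt d.\tag{3.8}$$
Then their centered marginals have $L^p$ norm at most $C\sqrt p$, and their covariances lie between $I/2$ and $CI$. So they belong to $\mathcal P$.

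Let $s=\Lambda/\sqrt n$. As $\log(1/\gamma)\le C_p\log d$, both items follow from
$$\textbf{Goal:}\quad s\ge c\,\tau\min\left\{q,\ \frac{\sqrt d}{n\sqrt{\log(1/\gamma)}}\right\}.$$
We may assume $s\le q\tau/8$. Under (3.8), a union bound over coordinates gives $\|\widehat\mu\|\le3\tau d$, except with probability $d^{-B_p}+4de^{-d}$. Replace $\widehat\mu$ by zero when this fails, and set $W=\widehat\mu-qm$.

The parameters $n,\tau,1/q,1/\gamma$ are bounded by powers of $d$ depending only on $p$. We write $o(\cdot)$ for the contributions of exceptional events below. They are smaller than any prescribed inverse power of $d$ once $B_p$ and $d_p$ are large.

Under (3.8), integrating the tail bound for $P_m$ gives, for every unit $v$,
$$\mathbb E_m|\langle W,v\rangle|\le4s+o(\cdot).\tag{3.9}$$
Next, $P_{m,x}^{\otimes n}$ dominates $\gamma/4$ times the law of a $P_m$-sample whose $i$th point is fixed at $x$. Under the latter law, tail probabilities are therefore larger by a factor of at most $4/\gamma$. Hence
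$$\mathbb E_m\big[|\langle W,v\rangle|\ \big|\ X_i=x\big]\le Cs\sqrt{\log(1/\gamma)}+o(\cdot).\tag{3.10}$$
Here $v$ may depend on $m$ and $x$.

Now draw $m\sim\mathcal N(0,\tau^2I/d)$ and sample from $P_m$. Let $\xi_i$ indicate that $X_i$ comes from the second component. Gaussian conjugacy gives
$$\mathbb E[m\mid\xi,X]=\frac{\sum_i\xi_iX_i}{d+\sum_i\xi_i}.$$
Consequently $d\,\mathbb E\langle\widehat\mu,m\rangle=\sum_i\mathbb E\,\xi_i\langle\widehat\mu,X_i-m\rangle$. Substituting $\widehat\mu=qm+W$, we obtain
$$d\big(q\tau^2+\mathbb E\langle W,m\rangle\big)=\sum_i\mathbb E\,\xi_i\langle W,X_i-m\rangle.$$

Given $\xi_i=1$, condition (3.8) with $x=X_i$ fails with probability at most $2e^{-cd}$. Apply (3.9) in the direction of $m$, and (3.10) in the direction of $X_i-m$. This yields
$$dq\tau^2/2\le d(q\tau^2-4s\tau)\le C\,nq\,\tau\sqrt d\;s\sqrt{\log(1/\gamma)}+o(\cdot).$$
The last term can be made smaller than $dq\tau^2/4$, and the goal follows. □

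# Chapter 4. Conclusions

A heavy-tailed sample can be summarized by one point whose error is a sub-Gaussian vector. Up to logarithms, this requires $d$ observations under symmetry and $d^{3/2}$ under bounded kurtosis. The difference comes entirely from bias, since the fluctuations of Hellinger trimming have Gaussian tails under every distribution. Three questions remain open.

**Research direction 1. Unknown covariance.** For symmetric laws, does Corollary 3.5 hold without bounded kurtosis? Also, the matrix $S$ in its proof is the one object here for which we have no efficient algorithm.

**Research direction 2. Constants.** Our upper and lower bounds differ by logarithmic factors, and our constants are large. Can (1.2) hold with the Gaussian constant $\sqrt2+o(1)$?

**Research direction 3. Other functionals.** Theorem 2.1 applies to any statistic. Which regression and covariance estimators admit a Hellinger–Lipschitz trimming?

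# Appendix A. Computing the estimator

**Proposition A.1.** *Let $a$ be $K$-regular, and suppose $\|\theta-T_K(a)\|\le\rho$. Put $K_\rho=\sqrt{K^2+2\rho^2}$, and let $b$ be the projection of $a$ onto the convex set $\mathcal C_{K_\rho,\theta}$. Then $\|\bar x(b)-T_K(a)\|\le\rho/2$.*

*Proof.* Let $b^*$ be the nearest point to $a$ in $\mathcal C_K$. By (3.2), $b^*\in\mathcal C_{K_\rho,\theta}$. Hence $\|a-b\|\le\|a-b^*\|\le\eta$. If $K\le10\rho$, then (3.4) bounds the error by $(K+K_\rho)\cdot0.02/0.94\le\rho/2$.

Otherwise, let $b'=(K/K_\rho)b\in\mathcal C_K$. It has the same mean as $b$, and $\|b-b'\|\le\zeta:=1.01\rho^2/K^2$. By (3.3),
$$0.9\|b'-b^*\|^2\le\|a-b'\|^2-\|a-b^*\|^2\le2\eta\zeta+\zeta^2.$$
Thus $\|b'-b^*\|\le\rho/(5K)$, and (3.4) again gives an error of at most $\rho/2$. □

Each projection is a semidefinite program in the $n$ weights. Start from $\theta=X_1$, with $\rho$ equal to the diameter $\Delta$ of the sample, and halve $\rho$ at each step. This computes $T_K$ to accuracy $\delta$ with $\lceil\log_2(\Delta/\delta)\rceil$ semidefinite programs.

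The routine also finds a radius satisfying (3.7), provided $|\|\mathbf a'\|-1|\le\eta$. The rescaled point $b'$ always lies in $\mathcal C_K$. For regular input and $\rho\le K/100$, it satisfies $\|\mathbf a'-b'\|\le D_K(\mathbf a')+\eta/6$. So whenever $D_K(\mathbf a')\le\eta/3$, the routine certifies that $D_K(\mathbf a')\le\eta/2$. After checking $K=0$ directly, halve $K$ from $2\Delta$ until certification fails, and return the last certified value.
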